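# When Annealed Q-Iteration Converges Geometrically: Bounded Transition Densities and No Action Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the annealed (Boltzmann) Q-iteration of Polson and Sorensen on an arbitrary state space, with bounded utility, discount factor $\beta$ and transition densities bounded by $\kappa$. With $K$ decisions, it converges geometrically from every starting point for all large inverse temperatures $\lambda$, at a rate arbitrarily close to $\beta$. Neither a unique optimal decision nor an action gap is needed. The values of $\log\lambda$ at which convergence fails have total length at most $64\kappa\log K/(1-\beta)$, and this order is attained whenever $\beta\ge0.99$ and $\kappa\ge3$. With decisions in a cube, data that are Lipschitz in the decision, and an almost everywhere unique optimum, geometric convergence holds outside a set of $\lambda$ of logarithmic density zero. This set is bounded if the optimal Q-values are concave in the decision, and can be unbounded otherwise. Outside the exceptional sets, the Monte Carlo iteration converges at the same rate in root mean square when its sample sizes grow at a suitable geometric rate.

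**Keywords:** Q-values, Dynamic Programming, Simulated Annealing, Boltzmann Softmax, Random Operator, Free Energy.

## 1 Introduction

We give conditions under which simulated annealing can replace the maximum in Bellman's equation without destroying geometric convergence. Polson and Sorensen (2011) average the Q-values under a Gibbs distribution with inverse temperature $\lambda$, and estimate the result on a random grid in the manner of Rust (1997). Their theorem asserts geometric convergence of the exact and simulated iterations for large $\lambda$, on a compact set of Q-values with unique optimal decisions. Their argument uses finite matrices and depends on a gap between the best and second-best decisions.

Such a gap is rarely available in continuous problems. If the state space is connected and the Q-values are continuous, it forces one decision to be optimal everywhere. If the decisions form a continuum, there is no gap at all.

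Some hypothesis is needed, because the Gibbs average can expand distances (Littman, 1996) and the annealed equation can have several solutions (Asadi and Littman, 2017). Song et al. (2019) bound the limiting error of the iterates without proving that they converge, and Pan et al. (2020) give error bounds for continuous decisions. Pan et al. (2019) obtain convergence by sending $\lambda$ to infinity along the iteration.

The closest recent work is Lu et al. (2026), who study the same equation for finite average-reward problems and allow ties. They prove uniqueness under an identification condition on the transitions, and suggest that it might be relaxed for large $\lambda$. Their large-$\lambda$ estimates depend on the smallest positive gap. Simulation methods based on the exact maximum or on log-sum-exp (Kristensen et al., 2021, Beck et al., 2023, Meunier et al., 2025) approximate contractions, so this difficulty does not arise for them.

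We assume bounded transition densities, which is automatic for finitely many states, and strengthen the Polson–Sorensen theorem in three ways.

1. For finitely many decisions we remove the uniqueness and gap assumptions. We also bound the set of all exceptional temperatures independently of the utility function. For $\beta\ge0.99$ and $\kappa\ge3$ the bound has the optimal order in $\beta$, $\kappa$ and $K$ jointly.
2. For continuous decisions with Lipschitz data and an almost everywhere unique optimum, we prove convergence on a set of $\lambda$ of logarithmic density one, and for all large $\lambda$ under concavity. A two-state example shows that uniqueness alone does not give convergence for all large $\lambda$.
3. At these temperatures we give explicit sample sizes for the Monte Carlo iteration. In the finite and concave cases they do not depend on $\lambda$.

The main tool is a single functional of the free energy. It controls how far the Gibbs average is from being nonexpansive, and its integral over $\log\lambda$ can be computed exactly.

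Section 2 defines the operators. Section 3 proves the convergence theorem. Section 4 constructs problems that show its limits, and Section 5 concludes.

## 2 Annealed Bellman Optimality via Simulation

Let $S$ be a measurable state space with a probability measure $\nu$, from which the grid is drawn. The utility $u(s,d)$ is bounded and measurable, and $0<\beta<1$. The transitions have jointly measurable densities with respect to $\nu$, and
$$p(s'|s,d)\le\kappa .\tag{1}$$
With $N$ states and uniform $\nu$, condition (1) holds with $\kappa=N$. We consider two decision spaces $D$, each with its uniform distribution $\mu$.

**Case I.** $D=\{1,\dots,K\}$, with $K\ge2$.

**Case II.** $D=[0,1]^k$ with the maximum norm, and all the functions $u(s,\cdot)$ and $p(s'|s,\cdot)$ are $L$-Lipschitz.

Throughout, functions on $S$ and $S\times D$ are bounded, measurable and continuous in $d$, and $\|\cdot\|$ is the supremum norm. Write $Pv(s,d)=\int v(s')p(s'|s,d)\,\nu(ds')$. The optimal values and the shortfall of a decision are
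$$Q^*=u+\beta PV^*,\qquad V^*(s)=\max_dQ^*(s,d),\qquad \Delta(s,d)=V^*(s)-Q^*(s,d).$$

### 2.1 Q-Values: The Annealed and Random Operators

The annealed operator is
$$T_\lambda Q=u+\beta PB_\lambda Q,\qquad B_\lambda Q(s)=\frac{\int Q(s,\cdot)\,e^{\lambda Q(s,\cdot)}\,d\mu}{\int e^{\lambda Q(s,\cdot)}\,d\mu}.$$

The Monte Carlo iteration starts from $Q_M^{(0)}=0$. At step $g\ge1$ it draws $M_g$ fresh independent pairs $(s_i,d_i)$. Here $s_i\sim\nu$, and $d_i$ has $\mu$-density proportional to $\exp(\lambda Q_M^{(g-1)}(s_i,\cdot))$. It then sets
$$Q_M^{(g)}(s,d)=u(s,d)+\frac{\beta}{M_g}\sum_{i=1}^{M_g}p(s_i|s,d)\,Q_M^{(g-1)}(s_i,d_i).\tag{2}$$
This is the random operator of Polson and Sorensen. We neither normalize the weights nor truncate the iterates.

### 2.2 Stable Temperatures

Define the seminorm
$$|v|_*=\max\Big\{\int|v|\,d\nu,\ \big\|P|v|\big\|\Big\}.$$
It dominates $\|Pv\|$. It is at most each of $\|v\|$, $\kappa\|v\|_{L^1(\nu)}$ and $\sqrt\kappa\,\|v\|_{L^2(\nu)}$. For a function $\xi(s,d)$, put $[\xi](s)=\sup_d|\xi(s,d)|$ and $|\xi|_*=|[\xi]|_*$.

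Fix a rate $\rho$ with $\beta<\rho\le(1+\beta)/2$, and let $\gamma=\rho-\beta$, so that $\gamma\le1-\rho$. We call $\lambda$ **stable with constant $A$** if $T_\lambda$ has a fixed point $Q_\lambda$ such that every sequence of functions $Q^{(g)}$ satisfies
$$\|T_\lambda Q^{(g)}-Q_\lambda\|\le A\sum_{j=0}^g\rho^{\,g-j}\,|\xi^{(j)}|_*,\tag{3}$$
where $\xi^{(0)}=Q^{(0)}-Q_\lambda$ and $\xi^{(j)}=Q^{(j)}-T_\lambda Q^{(j-1)}$ for $j\ge1$.

For the exact iteration, (3) reads
$$\|Q^{(g+1)}-Q_\lambda\|\le A\rho^g\|Q^{(0)}-Q_\lambda\|.$$
Thus the fixed point is unique and attracts every starting point. No rate below $\beta$ is possible, since $T_\lambda(Q+c)=T_\lambda Q+\beta c$ for constants $c$.

## 3 Geometric Convergence without a Gap

We do not attempt to show that $T_\lambda$ is a contraction everywhere. We combine a growth bound, valid everywhere, with a contraction bound near $Q^*$. The proof uses the classical Gibbs variational inequality, and the familiar device from statistical mechanics of integrating a free energy over temperature. Inequality (3) is a form of input-to-state stability (Jiang and Wang, 2001).

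### 3.1 Properties of the Annealed Average

Fix $s$ and $\lambda$. Let $Y=\lambda\Delta(s,\cdot)\ge0$, and let $\pi$ be the probability measure proportional to $e^{-Y}\mu$. Define
$$F(s,\lambda)=-\log\int e^{-\lambda\Delta(s,\cdot)}d\mu,$$
$$W(s,\lambda)=F(s,\lambda)-\frac1\lambda\int_0^\lambda F(s,t)\,dt=\int_0^1\log E_\pi e^{(1-\theta)Y}\,d\theta .$$
The last integrand is nonnegative and nonincreasing in $\theta$. By Jensen's inequality it is at least $(1-\theta)E_\pi Y$. Hence
$$\log E_\pi e^{(1-\theta)Y}\le W/\theta\quad(0<\theta\le1),\qquad E_\pi Y\le2W.\tag{4}$$

For a function $h$ on $D$, let $\sigma$ be the probability measure proportional to $e^h\pi$, and put $f_s(h)=E_\sigma(h-Y)$. If $Q(s,\cdot)=Q^*(s,\cdot)+h/\lambda$, then
$$f_s(h)=\lambda\big(B_\lambda Q(s)-V^*(s)\big).$$

**Lemma 1.** *Let $\|h\|\le r$ and $U=5(1+r+W)$.*

*(a) $|f_s(h)|\le r+4(1+r)W$. Also $|f_s(h)|\le(1+4\theta)r+2W/\theta$ for $0<\theta\le1/2$.*

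*(b) On the ball $\|h\|\le1/2$, the function $f_s$ is $(1+11W)$-Lipschitz.*

*(c) $(E_\sigma Y^2)^{1/2}\le U$, and the derivative in direction $\zeta$ satisfies $|f_s'(h)\zeta|\le\|\zeta\|+(U-1)\,\mathrm{sd}_\sigma(\zeta)$.*

*(d) $|f_s(h+\xi)-f_s(h)|\le2U\|\xi\|$ for every $\xi$.*

**Proof.** (a) Clearly $f_s(h)\le r$. For the lower bounds, put $\phi=h+r\in[0,2r]$ and $m=E_\pi e^\phi\ge1$, so that $d\sigma/d\pi=e^\phi/m$. Jensen's inequality and (4) give
$$E_\sigma\big[(1-\theta)Y-\phi+\log m\big]\le\log E_\pi e^{(1-\theta)Y}\le W/\theta .$$
Rearranging,
$$(1-\theta)\big(f_s(h)+r\big)\ge\log m-\theta E_\sigma\phi-W/\theta .\tag{5}$$
The second bound follows from $\log m\ge0$ and $E_\sigma\phi\le2r$.

For the first, $e^\phi\ge1+\phi$ implies $\phi e^\phi\le(1+\phi)(e^\phi-1)$. Therefore
$$E_\sigma\phi\le(1+2r)\frac{m-1}{m}\le(1+2r)\log m .$$
With $\theta=1/(2+2r)$, the right side of (5) is at least $-W/\theta$. So $f_s(h)+r\ge-4(1+r)W$.

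(b) Differentiation gives
$$f_s'(h)\zeta=E_\sigma\zeta+\mathrm{Cov}_\sigma(\zeta,h-Y)=E_\sigma\big[\zeta\,(1+h-Y-f_s(h))\big].\tag{6}$$
If $\|h\|\le1/2$, the factor multiplying $\zeta$ has mean one and is at least $-Y$. Its mean absolute value is therefore at most $1+2E_\sigma Y$. Since $d\sigma/d\pi\le e$, this is at most $1+4eW\le1+11W$ by (4).

(c) By (4), $E_\sigma e^{Y/2}\le e^{2r+2W}$. Apply $(x_+)^2\le4e^{x/2}$ to $x=Y-4r-4W$ to get $(E_\sigma Y^2)^{1/2}\le2+4r+4W$. Thus $\mathrm{sd}_\sigma(h-Y)\le U-1$, and the claim follows from (6) and Cauchy–Schwarz.

(d) If $\|\xi\|\le1$, integrate (c) along the segment, with $r+1$ in place of $r$. If $\|\xi\|>1$, part (a) with $\theta=1/2$ bounds the difference by $6r+3\|\xi\|+8W\le2U\|\xi\|$. ∎

The next lemma shows that $W$ cannot be large at many temperatures. Its last assertion uses the standard scaling argument for annealing a convex function; compare Kalai and Vempala (2006).

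**Lemma 2.** *We have $0\le W\le F$ and*
$$\int_0^\Lambda W(s,\lambda)\frac{d\lambda}{\lambda}\le F(s,\Lambda).\tag{7}$$
*In Case I, $F\le\log K$, and $W(s,\lambda)\to0$ as $\lambda\to\infty$ for each $s$. In Case II, $F(s,\lambda)=O(\log\lambda)$ as $\lambda\to\infty$, uniformly in $s$, and $W(s,\lambda)\le k$ if $Q^*(s,\cdot)$ is concave.*

**Proof.** The function $F(s,\cdot)$ is continuous, nondecreasing and zero at the origin. The derivative of $\lambda^{-1}\int_0^\lambda F(s,t)\,dt$ is $W/\lambda$. So the integral in (7) equals $\Lambda^{-1}\int_0^\Lambda F(s,t)\,dt\le F(s,\Lambda)$.

In Case I, an optimal decision has mass $1/K$, so $F$ increases to a limit of at most $\log K$. Its running average has the same limit, and hence $W\to0$.

In Case II, $\Delta(s,\cdot)$ is Lipschitz with constant $L'=L(1+\|V^*\|)$. Let $d^*$ be an optimal decision. We have $\lambda\Delta\le1$ within distance $(1+\lambda L')^{-1}$ of $d^*$, so $F\le1+k\log(1+\lambda L')$.

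Under concavity, $\Delta(s,d^*+\theta(d-d^*))\le\theta\Delta(s,d)$. A change of variables gives $F(s,\lambda)-F(s,\theta\lambda)\le k\log(1/\theta)$. Integrating over $\theta\in(0,1)$ gives $W\le k$. ∎

We now pass from one state to the whole iteration. Define
$$\Psi(v,\xi)(s)=f_s\big(\beta Pv(s,\cdot)+\xi(s,\cdot)\big),\qquad \overline W=\sup_sW(s,\lambda)<\infty .$$

**Lemma 3.** *Let $R>0$ and $J=10(1+R+\overline W)$. Suppose that*
$$|\Psi(v,\xi)|_*\le\rho|v|_*+(1-\rho)R/4+J|\xi|_*\quad\text{for all }v,\xi,\tag{8}$$
$$|\Psi(v,0)-\Psi(v',0)|_*\le\rho|v-v'|_*\quad\text{whenever }|v|_*,|v'|_*\le R.\tag{9}$$
*Then $\lambda$ is stable with $A=2J$, and $\|Q_\lambda-Q^*\|\le R/(4\lambda)$.*

**Proof.** By (8), the iterates of $\Psi(\cdot,0)$ from zero stay in the set $|v|_*\le R/4$. By (9), they are Cauchy in $|\cdot|_*$. Their images under $P$ are then uniformly Cauchy, and by Lemma 1(d) so are the iterates themselves. The limit $v^*$ satisfies $\Psi(v^*,0)=v^*$ and $|v^*|_*\le R/4$. Hence $Q_\lambda=Q^*+\beta Pv^*/\lambda$ is a fixed point of $T_\lambda$ within $R/(4\lambda)$ of $Q^*$.

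Let
$$N(v)=\max\Big\{|v-v^*|_*,\ \frac2\rho\Big(|v|_*-\frac R4\Big)\Big\}.$$
We claim that
$$N(\Psi(v,\xi))\le\rho N(v)+\frac{2J}\rho|\xi|_* .\tag{10}$$
For the second entry of the maximum, this follows from (8). For the first entry, when $|v|_*\le R$, it follows from (9) and Lemma 1(d). When $|v|_*>R$, inequality (8) gives
$$|\Psi(v,\xi)-v^*|_*\le\rho\Big(|v|_*-\frac R4\Big)+\frac R2+J|\xi|_*\le2\Big(|v|_*-\frac R4\Big)+J|\xi|_* ,$$
which is at most $\rho N(v)+J|\xi|_*$. This proves (10).

Given a sequence $Q^{(g)}$, put $v_g=\lambda(B_\lambda Q^{(g)}-V^*)$ and $v_{-1}=v^*$. Then
$$v_g=\Psi(v_{g-1},\lambda\xi^{(g)}),\qquad T_\lambda Q^{(g)}-Q_\lambda=\beta P(v_g-v^*)/\lambda .$$
Since $N(v^*)=0$ and $\beta<\rho$, iterating (10) gives (3). ∎

### 3.2 Convergence

The *logarithmic measure* of $E\subset(0,\infty)$ is $\int_Ed\lambda/\lambda$. The set has *logarithmic density zero* if $\int_{E\cap[1,\Lambda]}d\lambda/\lambda=o(\log\Lambda)$.

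For the Monte Carlo statement, let $\Gamma=C_0\kappa\sqrt{\log K}$ in Case I and $\Gamma=C_0(\kappa+L\sqrt k)$ in Case II, where $C_0$ is a universal constant. Put
$$\bar u=\frac{\|u\|}{1-\beta},\qquad M_0=\frac{9\kappa\Gamma^2}{(1-\beta)^2}.$$

**Theorem.** *Assume the setting of Section 2, including (1).*

*(i) In Case I, there is a bounded set $E$ with*
$$\int_E\frac{d\lambda}\lambda\le\frac{32\,\kappa\log K}{\rho-\beta}$$
*such that every $\lambda\notin E$ is stable with $A=30+20\log K$, and $\|Q_\lambda-Q^*\|\le1/(8\lambda)$.*

*(ii) In Case II, suppose that the optimal decision is unique for $\nu$-almost every $s$. Then every $\lambda$ outside a set $E$ of logarithmic density zero is stable. Both $A$ and $\lambda\|Q_\lambda-Q^*\|$ are $O(\log\lambda)$ as $\lambda\to\infty$ outside $E$. If every $Q^*(s,\cdot)$ is also concave, then $E$ is bounded and both quantities are at most a universal constant times $k/\gamma^2$.*

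*(iii) In either (i) or (ii), let $\lambda\notin E$ and $M_j\ge M_0$ for all $j\ge1$. Then for every $s$ and $g\ge0$, the iteration (2) satisfies*
$$\Big(\mathbb E\sup_d\big|Q_M^{(g+1)}(s,d)-Q_\lambda(s,d)\big|^2\Big)^{1/2}\le A\bar u\Big(\rho^g+3\sqrt\kappa\,\Gamma\sum_{j=1}^{g+1}\frac{\rho^{\,g-j}}{\sqrt{M_j}}\Big).$$
*For a constant sample size $M$, this is $O(\rho^g+M^{-1/2})$. If $M_j\ge M_0\,j^4\rho^{-2j}$, it is at most $3A\bar u\rho^g$.*

**Proof.** Write $w=w(\lambda)=|W(\cdot,\lambda)|_*$. This is continuous in $\lambda$, because $W(s,\cdot)$ is Lipschitz uniformly in $s$. By (1),
$$w(\lambda)\le\kappa\int W(s,\lambda)\,\nu(ds).\tag{11}$$

*Part (i).* Let $E=\{\lambda:w(\lambda)>\gamma/32\}$. By Lemma 2, (11) and dominated convergence, $w(\lambda)\to0$, so $E$ is bounded. By (7) and Tonelli's theorem,
$$\int_0^\infty w(\lambda)\frac{d\lambda}{\lambda}\le\kappa\log K .$$
Markov's inequality gives the stated bound on $E$.

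Let $\lambda\notin E$ and take $R=1/2$. The first bound of Lemma 1(a), with $r=\beta|v|_*+[\xi](s)$, yields
$$|\Psi(v,\xi)|_*\le\beta(1+4w)|v|_*+4w+(1+4\overline W)|\xi|_* .$$
This implies (8), since $4w\le\gamma/8\le(1-\rho)R/4$. Lemma 1(b) implies (9), since $\beta(1+11w)\le\rho$. Now apply Lemma 3 with $\overline W\le\log K$.

*Part (ii).* Take $R=1+32w/\gamma^2$. The second bound of Lemma 1(a), with $\theta=\gamma/4$, yields
$$|\Psi(v,\xi)|_*\le\beta(1+\gamma)|v|_*+8w/\gamma+(1+\gamma)|\xi|_* .$$
Thus (8) holds for every $\lambda$, and it remains to check (9).

Let $m_s(\lambda)$ be the diameter of $\{d:\Delta(s,d)<\lambda^{-1/2}\}$. It is measurable, since the diameter can be computed over rational points. It is at most one and nonincreasing in $\lambda$. By compactness it tends to zero whenever the optimum at $s$ is unique. For an optimal decision $d^*$ and any $d$,
$$|d-d^*|\le m_s(\lambda)+\lambda^{-1/2}Y(d),$$
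because the second term is at least one when $\Delta(s,d)\ge\lambda^{-1/2}$.

Let $|v|_*,|v'|_*\le R$ and $\zeta=\beta P(v-v')(s,\cdot)$. Then $\|\zeta\|\le\beta|v-v'|_*$, and $\zeta$ is Lipschitz with constant $L|v-v'|_*$. Put $U_s=5(1+R+W(s,\lambda))$. At every $h$ on the segment between $\beta Pv'(s,\cdot)$ and $\beta Pv(s,\cdot)$, Lemma 1(c) gives
$$\mathrm{sd}_\sigma(\zeta)\le L|v-v'|_*\big(E_\sigma|d-d^*|^2\big)^{1/2}\le L|v-v'|_*\big(m_s+\lambda^{-1/2}U_s\big).\tag{12}$$
Integrating the derivative bound of Lemma 1(c) along this segment, we obtain
$$|\Psi(v,0)-\Psi(v',0)|_*\le(\beta+\chi(\lambda))\,|v-v'|_*,$$
where
$$\chi(\lambda)=\kappa L\int\big(U_sm_s+\lambda^{-1/2}U_s^2\big)\,\nu(ds).$$
So (9) holds outside $E=\{\lambda:\chi(\lambda)>\gamma\}$.

By Lemma 2 and (11), uniformly in $s$,
$$U_s=O(\log\lambda),\qquad\int_1^\Lambda U_s\frac{d\lambda}{\lambda}=O(\log\Lambda).$$
The second term of $\chi$ is therefore integrable against $d\lambda/\lambda$ on $[1,\infty)$. In the first term, use $m_s(\lambda)\le m_s(\lambda_0)$ for $\lambda\ge\lambda_0$. This gives
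$$\limsup_{\Lambda\to\infty}\frac1{\log\Lambda}\int_1^\Lambda\chi(\lambda)\frac{d\lambda}\lambda\le C\int m_s(\lambda_0)\,\nu(ds),$$
with $C$ independent of $\lambda_0$. The right side tends to zero as $\lambda_0\to\infty$. By Markov's inequality, $E$ has logarithmic density zero.

Under concavity, $w\le\overline W\le k$, so $U_s\le165k/\gamma^2$. Dominated convergence then gives $\chi(\lambda)\to0$, and $E$ is bounded. In both situations, Lemma 3 gives the bounds on $A$ and $\|Q_\lambda-Q^*\|$.

*Part (iii).* For $g\ge1$, let $\xi^{(g)}=Q_M^{(g)}-T_\lambda Q_M^{(g-1)}$. Given the past, this is an average of $M_g$ independent centered terms.

We use two standard facts (van der Vaart and Wellner, 1996, Sections 2.2 and 2.3). First, the $L^2$ norm of the supremum of a centered empirical average is at most twice that of the uncentered average with independent random signs $\varepsilon_i$ attached. Second, consider $\sum_i\varepsilon_ia_i(d)$, where the vectors $a(d)$ have Euclidean norm at most $a_0$ and, in Case II, are $a_1$-Lipschitz in $d$. Its maximum absolute value has $L^2$ norm at most $Ca_0\sqrt{\log K}$ in Case I and $C(a_0+a_1\sqrt k)$ in Case II, with $C$ universal.

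Conditionally on the grid, we may take $a_0=\kappa b$ and $a_1=Lb$, where $b^2=M_g^{-2}\sum_iQ_M^{(g-1)}(s_i,d_i)^2$. Hence, for every $s$,
$$\mathbb E\,[\xi^{(g)}](s)^2\le\frac{\Gamma^2}{M_g}\,\mathbb E\int[Q_M^{(g-1)}]^2\,d\nu .\tag{13}$$

We show by induction that
$$\big(\mathbb E\,[\xi^{(g)}](s)^2\big)^{1/2}\le3\bar u\,\Gamma/\sqrt{M_g}\quad\text{for all }s.\tag{14}$$
This holds for $g=1$, as $\xi^{(1)}=0$. Put $X_j=\|[\xi^{(j)}]\|_{L^2(\nu)}$. Since $|B_\lambda Q|\le[Q]$,
$$\|T_\lambda Q_M^{(j)}\|\le\|u\|+\beta\|T_\lambda Q_M^{(j-1)}\|+\sqrt\kappa X_j .$$
Starting from $T_\lambda Q_M^{(0)}=u$, it follows that
$$\|[Q_M^{(g)}]\|_{L^2(\nu)}\le\bar u+X_g+\sqrt\kappa\sum_{j=1}^{g-1}\beta^{\,g-1-j}X_j .$$
If (14) holds up to step $g$, then $M_j\ge M_0$ gives $(\mathbb EX_j^2)^{1/2}\le(1-\beta)\bar u/\sqrt\kappa$ for $j\le g$. The right side above then has $L^2$ norm at most $3\bar u$. By (13), (14) holds at step $g+1$.

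Finally, write
$$Q_M^{(g+1)}-Q_\lambda=\xi^{(g+1)}+\big(T_\lambda Q_M^{(g)}-Q_\lambda\big).$$
Apply (3), with $|\xi^{(0)}|_*\le\|Q_\lambda\|\le\bar u$ and $|\xi^{(j)}|_*\le\sqrt\kappa X_j$ for $j\ge1$. Minkowski's inequality and (14) give the stated bound. The last assertion follows from $\sum j^{-2}<2$. ∎

**Remark 1.** Part (i) uses (1) only to control $w$. For an arbitrary transition kernel, the same proof shows that $\lambda$ is stable whenever $w(\lambda)\le\gamma/32$. Suppose, for instance, that every positive shortfall is at least $\Delta_0$. Then $F(s,\infty)-F(s,t)\le Ke^{-t\Delta_0}$, so $W\le K/(\lambda\Delta_0)$. Every $\lambda\ge32K/(\gamma\Delta_0)$ is therefore stable. This recovers the deterministic Polson–Sorensen statement with no density assumption and with ties allowed.

**Remark 2.** In the concave case, suppose also that $\Delta(s,d)\ge\alpha|d-d^*(s)|^2$ for all $s,d$. Then $E_\sigma|d-d^*|^2\le U_s/(\alpha\lambda)$ in (12), and (9) holds for all $\lambda\ge165^3L^2k^3/(\alpha\gamma^8)$. For given $L$ and $\alpha$, this threshold is polynomial in the dimension of the decision space.

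## 4 Application: Problems on Which Annealing Fails

In all the examples below $V^*=0$, and we describe a function $Q$ through $v=\lambda B_\lambda Q$.

### 4.1 Case I: Finitely Many Decisions

With $\rho=(1+\beta)/2$, the theorem bounds the logarithmic measure of the exceptional set by $64\kappa\log K/(1-\beta)$. We now match this order. The construction starts from a state with several self-consistent values, in the spirit of Asadi and Littman (2017). It then uses a continuum of small shortfalls to keep that state in this regime over a long range of temperatures.

**Proposition 1.** *Let $\beta\ge0.99$, $K\ge2$ and $\kappa\ge3$. There is a problem in Case I satisfying (1) for which $T_\lambda$ has at least three fixed points on a set of $\lambda$ of logarithmic measure at least*
$$\frac{\kappa\log K}{220(1-\beta)}.$$

**Proof.** Put $\tau=\beta\log K/(12(1-\beta))$, so that $\tau>5.7$. A *block* consists of two states $z,a$ and the interval $[0,\tau]$.

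- The state $z$ is absorbing and has zero utility.
- At $s\in[0,\tau]$, decision 1 has utility zero and the others have utility $-e^{-s}$. The next state is uniform on $[0,\tau]$.
- At $a$, all utilities are zero. Each of $\lfloor K/2\rfloor$ decisions returns to $a$ with probability $0.98/\beta$ and otherwise leads to $z$. The remaining decisions lead to a uniform point of $[0,\tau]$.

At a fixed point, $v(z)=0$. Let $\bar v$ be the mean of $v$ on the interval, and let $G(t)=\log(1+(K-1)e^{-t})$. On the interval,
$$v(s)=\beta\bar v+\lambda e^{-s}G'(\lambda e^{-s}).$$
Averaging over $s$ determines $\bar v$:
$$c:=-\beta\bar v=\frac{12}{\log K}\big(G(\lambda e^{-\tau})-G(\lambda)\big).$$
The function $G$ is decreasing, $\log K-t\le G(t)\le\log K$, and $G(4\log K)\le1/16\le(\log K)/8$. Therefore $9\le c\le12$ whenever
$$4\log K\le\lambda\le e^\tau(\log K)/8 .\tag{15}$$
This range has logarithmic measure $\tau-\log32\ge\tau/3$.

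Put $t=0.98\,v(a)+c$ and $\omega=\lceil K/2\rceil/\lfloor K/2\rfloor\in[1,2]$. The equation at $a$ is $v(a)=0.98\,v(a)-\omega t/(e^t+\omega)$, which is equivalent to
$$H(t):=t+\frac{49\,\omega t}{e^t+\omega}=c .\tag{16}$$
We have $H(0)=0$, $H(1)>14$, $H(6)<8$ and $H(t)\to\infty$. So (16) has a solution for every $c\ge0$, and at least three solutions in the range (15).

Take $n=\lfloor\kappa/3\rfloor$ disjoint blocks, and multiply the utilities of block $j$ by $e^{-j\tau}$. This translates its range of $\log\lambda$ by $j\tau$, so the $n$ ranges are disjoint. Let $\nu$ give mass $1/(3n)$ to each of the three parts of each block, uniformly on the intervals. Then (1) holds. The total logarithmic measure is at least $n\tau/3\ge\kappa\log K/(220(1-\beta))$. ∎

Rescaling the utility translates the exceptional values of $\log\lambda$. Hence $\sup E$ cannot be bounded in terms of $\beta,\kappa,K$ alone, although the measure of $E$ can.

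Nor can (1) simply be dropped. With countably many blocks scaled by $e^{-j\tau/3}$, $j\ge0$, there are several fixed points for every $\lambda\ge4\log K$.

### 4.2 Case II: Continuous Decisions

The next result shows that, for convergence at all large $\lambda$ in part (ii), neither concavity nor uniqueness can simply be omitted.

**Proposition 2.** *There are problems in Case II, with $D=[0,1]$ and satisfying (1), with the following properties.*

*(a) For any given $\beta\in(0,1)$: there are two states, each has a unique optimal decision, and the exact iteration from $Q^{(0)}=0$ fails to converge for a sequence $\lambda_n\to\infty$.*

*(b) For $\beta=0.98$: there are three states, each $Q^*(s,\cdot)$ is affine, and $T_\lambda$ has at least three fixed points for all large $\lambda$.*

**Proof.** In both parts $\nu$ is uniform.

(a) Let $\delta_1=1/2$, $\delta_{n+1}=\exp(-\delta_n^{-2})$ and $I_n=[\delta_n/2,\delta_n]$. Define
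$$\Delta(d)=\inf_n\big\{\delta_{n+1}^2+\mathrm{dist}(d,I_n)\big\}.$$
This function is 1-Lipschitz and vanishes only at zero. The state $z$ is absorbing, with $u(z,d)=-d$. At the state $a$ the utility is $-\Delta(d)$, and the process stays with probability $d$ and otherwise moves to $z$. The unique optimal decision at both states is $d=0$.

Along the iteration, let $x_g=v_g(z)-v_g(a)$. Then $x_0=0$ and
$$x_{g+1}=\frac{\int ye^{-y}\,d\mu}{\int e^{-y}\,d\mu}-e_\lambda,\qquad y(d)=\lambda\Delta(d)+\beta x_gd,$$
where $e_\lambda=1-\lambda/(e^\lambda-1)\in[0,1]$.

Fix a large $n$, and put
$$\delta=\delta_n,\qquad\eta=\delta_{n+1},\qquad\ell=\delta^{-2}-\delta^{-1/2},\qquad\lambda=\lambda_n=\ell/\eta^2 .$$
We show that $x_g$ alternates between $[-1,1]$ and $[\ell/2,2\ell]$. All asymptotic statements are as $n\to\infty$, uniformly over these two intervals.

We have $\lambda\Delta\ge\ell$ on $[2\eta,1]$, with equality on $I_n$. On $I_{n+1}$ we have $y=o(1)$, so $\int e^{-y}d\mu\ge\eta/3$. Jensen's inequality then gives
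$$x_{g+1}\le-\log\int e^{-y}d\mu\le\delta^{-2}+\log3\le2\ell .$$

Suppose first that $|x_g|\le1$. The integral of $e^{-y}$ over $[0,2\eta]$ is at most $2e\eta$. Its integral over $I_n$ is at least $\eta\delta\exp(\delta^{-1/2})/(2e)$. So $[0,2\eta]$ carries a vanishing fraction of the total mass. Since $y\ge-1$ everywhere and $y\ge\ell-1$ off this interval, $x_{g+1}\ge\ell/2$.

Suppose next that $\ell/2\le x_g\le2\ell$, so that $y\ge0$. We split $\int ye^{-y}d\mu$ into four parts.

- On $[\delta/4,1]$, we have $y\ge\ell(1+\beta\delta/8)\ge\delta^{-2}+\beta/(10\delta)$, so $ye^{-y}=o(\eta)$.
- On $I_{n+1}$, we have $y=o(1)$, and the length is $\eta/2$.
- The points outside $I_{n+1}$ but within $\eta^{3/2}$ of $I_{n+1}\cup[0,\delta_{n+2}]$ have measure $o(\eta)$, and $ye^{-y}\le1$.
- At all other points $\Delta\ge\eta^{3/2}$, so $y\ge\eta^{-1/2}$ and $ye^{-y}=o(\eta)$.

The integral is therefore $o(\eta)$, and $x_{g+1}\in[-1,1]$. This proves the alternation.

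(b) The state $z$ is absorbing, with zero utility. At the state $b$ the utility is $-d$, and the process returns to $b$ with probability $0.902/\beta$ and otherwise moves to $z$. At a fixed point, $v(z)=0$ and $-\beta v(b)=10e_\lambda$, which tends to 10.

At the state $a$ the utility is zero, and the process stays with probability $q(d)$ and otherwise moves to $b$. Here $q=1$ on $[0,1/2]$, $q=0$ on $[1/2+\epsilon,1]$, and $q$ is linear in between. Then $Q^*=u$ is affine in $d$.

Put $t=0.98\,v(a)+10$. As $\epsilon\to0$ and $\lambda\to\infty$, the difference between $v(a)$ and its update converges, for each fixed $t$, to $(H(t)-10)/49$. Here $H$ is as in (16) with $\omega=1$. This limit has strict signs $-,+,-,+$ at $t=0,1,6,11$. For a small fixed $\epsilon$, these signs persist for all large $\lambda$, which gives three fixed points. ∎

## 5 Conclusion

With bounded transition densities and finitely many decisions, annealed Q-iteration converges geometrically for all large $\lambda$, with no assumption on the optimal decisions. For $\beta\ge0.99$ and $\kappa\ge3$, the exceptional temperatures have worst-case logarithmic measure of exact order $\kappa\log K/(1-\beta)$. For Lipschitz problems with continuous decisions, an almost everywhere unique optimum gives convergence on a set of logarithmic density one, and concavity extends this to all large $\lambda$. The original random operator inherits these rates when the sample sizes grow as in part (iii).

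The dimension of the state space does not appear explicitly in the bounds, but $\kappa$ may grow quickly with it, as in Rust's method (see Bray, 2022). We make no claim that the sample sizes are optimal. We also leave open whether the exceptional set in part (ii) can have infinite logarithmic measure.
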